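\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Hubs and Degree Bounds in Monotonic Proximity Graphs:\\ The Limiting Accuracy of Best-First Search\\ on Random Points in a High-Dimensional Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-based nearest neighbor search uses graphs of small degree even in high dimension. Zhu and Zhang observed that capping the degree of the Monotonic Relative Neighborhood Graph (MRNG) can improve search, and that accuracy undergoes a phase transition as the cap grows. We prove both phenomena for their data model: $n$ points and a query, independent and uniform in a $d$-dimensional cube. We assume $d/\ln^3 n\to\infty$. For every fixed degree bound $m\ge2$ and fixed real $t$, best-first search with a budget of $n^{5/6}\exp(t\sqrt{10\ln n}/6)$ distance computations finds the exact nearest neighbor with probability tending to
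\[
\min\Big\{\Phi(t),\ 1-\ln\frac{m}{m-1}\Big\},
\]
where $\Phi$ is the standard normal distribution function. On these data, constant degree therefore gives any fixed accuracy below one with polynomially fewer than $n$ distance computations, however large the dimension. On the uncapped MRNG, accuracy tends to zero even with a budget of $n^{0.9}$. When $d\ge n^4$, the curve $\Phi(t)$ is optimal among all algorithms that access the query only through inner products with data points.
\end{abstract}

\section{Introduction}

In nearest neighbor search, we preprocess a set $S$ of $n$ points in $\mathbb{R}^d$ so that the point closest to a query $q$ can be found with few distance computations. Many leading methods store $S$ as a directed graph and explore it by best-first search~\cite{hnsw,nsg}. A basic model is the Monotonic Relative Neighborhood Graph (MRNG). It is an edge-minimal graph in which greedy search leads from every data point to every other~\cite{nsg,zz}. Implementations keep only a few edges per node, and so give up this guarantee.

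Zhu and Zhang~\cite{zz} asked what is lost by doing so. In experiments on uniform points in a cube, they found that accuracy improves with the degree bound up to a threshold and then stops improving. They also found that a degree-bounded MRNG can outperform the MRNG itself, and that the degrees of the MRNG become skewed in high dimension. They suggested connectivity as a possible cause of the threshold.

We analyze this experiment as $n\to\infty$. \emph{Throughout, the data and the query are independent and uniform in a cube, and $d/\ln^3n\to\infty$.} There is no upper bound on $d$. All distances then agree up to a factor $1+o(1)$, so constant-factor approximation is trivial. By \emph{accuracy} we mean the probability, over data and query, of returning the exact nearest neighbor. We prove the following.

\begin{itemize}
\item For every fixed degree bound $m\ge2$, we determine the limiting accuracy of best-first search as a function of its budget (Theorem~\ref{thm:main}). In particular, any fixed $m\ge1+1/\varepsilon$ gives accuracy $1-\varepsilon$ with $n^{5/6+o(1)}$ distance computations.
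\item We locate the phase transition. For a target accuracy $A$, it occurs at $m=1/(1-e^{A-1})$. Below this value no budget suffices. Above it, all fixed degree bounds need the same budget up to a factor $e^{o(\sqrt{\ln n})}$ (Corollary~\ref{cor:phase}). On both sides, only $n^{5/6+o(1)}$ nodes are reachable from the starting node (Theorem~\ref{thm:reach}).
\item For $d\ge n^4$, the accuracy above the threshold is optimal among all algorithms that see the query only through inner products with data points, whatever their preprocessing (Theorem~\ref{thm:opt}).
\item Bounding the degree gains a polynomial factor: on the exact MRNG, a budget of $n^{0.9}$ gives vanishing accuracy (Theorem~\ref{thm:slow}). The proof also gives the degree exponent of every node of the MRNG (Theorem~\ref{thm:deg}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:def} defines the graphs and the search. Section~\ref{sec:hubs} describes the hubs that drive all of our results. Sections~\ref{sec:bounded} and~\ref{sec:exact} treat the degree-bounded and the exact MRNG. The proofs are in the appendix.

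\textbf{Notations.} After translating and scaling, $S=\{x_1,\dots,x_n\}$ and $q$ are drawn from the uniform measure $\mu$ on $[-\sqrt3,\sqrt3]^d$. We write $\delta$ for Euclidean distance, $p$ for the nearest neighbor of $q$ in $S$, and $N(v)$ for the out-neighborhood of $v$. Ties have probability zero and are ignored. The variable $\xi$ is standard normal, $\Phi$ is its distribution function, and $Q=1-\Phi$. We define $u$ by $nQ(u)=1$, so that $u^2=2\ln n-O(\ln\ln n)$, and we put
\[
\alpha=\sqrt{1/6},\qquad \beta=\sqrt{5/6},\qquad L=\ln^2n,\qquad K(t)=n^{5/6}\exp\big(t\sqrt{10\ln n}/6\big).
\]
``With high probability'' (w.h.p.) means with probability $1-o(1)$, and $h_+=\max\{h,0\}$.

\section{Related Work}\label{sec:related}

The edge selection rule of the MRNG goes back to Arya and Mount~\cite{am}. Fu et al.~\cite{nsg} made it the basis of a practical index. Worst-case guarantees for graph-based approximate search are known with cost exponential in the doubling dimension~\cite{ix,lt,ghsv}, and in high dimension for specially built graphs with Steiner points~\cite{daliri}. Diwan et al.~\cite{diwan} showed that monotonic graphs can require average degree close to $\sqrt n$. These results do not address exact search at constant degree in our regime.

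For random data, Laarhoven~\cite{laar} and Prokhorenkova and Shekhovtsov~\cite{ps} analyzed search on near neighbor graphs on the sphere. Their graphs have growing degree, and their high-dimensional guarantees concern queries with a planted close neighbor. Lu~\cite{lu} obtained sharp degree thresholds for greedy navigation on the sphere. Faghfoor Maghrebi et al.~\cite{power} measured power-law search costs and derived them in a locally uniform model whose intrinsic dimension grows like $\log n$. Our power law has a different source, namely the fluctuation of norms, which is absent on the sphere. The cube itself is a standard hard instance for space partitioning~\cite{weber}, and $k$-d trees already perform poorly in polylogarithmic dimension~\cite{bd}. We know of no earlier limit law for the accuracy of best-first search on a pruned graph.

That a few central points are the nearest neighbors of most others was shown by Newman, Rinott and Tversky~\cite{nrt,nr}, and studied as \emph{hubness} by Radovanovi\'c et al.~\cite{hubs}. The decomposition~\eqref{eq:dist} below belongs to that literature. Munyampirwa et al.~\cite{highway} gave experimental evidence that hubs help graph search. We also borrow several techniques: exponential tilting with a local limit theorem in the style of Stone~\cite{stone}, the comparison of nearest neighbor graphs with branching processes~\cite{hm}, and sample compression~\cite{lw}.

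\section{Degree-Bounded MRNG and Best-First Search}\label{sec:def}

Say that $z$ \emph{blocks} $y$ at $v$ if $\delta(v,z)<\delta(v,y)$ and $\delta(z,y)<\delta(v,y)$. When $z\in N(v)$, this makes $y$ a conflicting node of the edge $\overrightarrow{vz}$ in the sense of~\cite{zz}.

\begin{definition}
The degree-bounded MRNG $G_m$ is built as follows. Each $v\in S$ scans the other points by increasing distance. It adds $y$ to $N(v)$ if $|N(v)|<m$ and no current member of $N(v)$ blocks $y$. The exact MRNG is $G_\infty$.
\end{definition}

\begin{algorithm}
\caption{best-first($G,q,b$)}\label{alg}
\textbf{Require:} directed graph $G$ on $S$, query $q$, budget $b$
\begin{algorithmic}[1]
\STATE Mark $x_1$ as checked
\WHILE{fewer than $b$ nodes are checked and some checked node is unexpanded}
\STATE Let $v$ be the checked, unexpanded node closest to $q$
\STATE Expand $v$: mark all nodes of $N(v)$ as checked
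\ENDWHILE
\STATE \textbf{return} the checked node closest to $q$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} starts at a random data point and computes one distance per checked node. The \emph{parent} $\pi(y)$ of a checked node $y\ne x_1$ is the node whose expansion first checked it.

The \emph{insertion region} $R(v)$ is the set of locations $y$ such that fewer than $m$ members of $N(v)$ are closer to $v$ than $y$ is, and none of them blocks $y$. It depends only on $v$ and $N(v)$. The next statement follows directly from the construction.

\begin{observation}\label{obs}
Deleting points outside $N(v)\cup\{v\}$ does not change $N(v)$, and no such point lies in $R(v)$. Consequently, let $v_1,v_2,\dots$ be the nodes expanded by the search on $S'=S\setminus\{x_n\}$, with regions computed in $S'$. The search on $S$ checks $x_n$ if and only if $x_n\in\bigcup_iR(v_i)$, and then $\pi(x_n)$ is the first $v_i$ whose region contains $x_n$.
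\end{observation}

\section{Hubs: Where Nearest Neighbors Lie}\label{sec:hubs}

Define the \emph{centrality} $a(x)=(d-\|x\|^2)/\sqrt{4d/5}$, and let $g(x,y)=\langle x,y\rangle/\sqrt d$. Then
\begin{equation}\label{eq:dist}
\delta(x,y)^2=2d-\sqrt{24d/5}\,\big(\alpha a(x)+\alpha a(y)+\beta g(x,y)\big).
\end{equation}
Seen from $x$, closer points have a larger \emph{score} $s_x(y)=\alpha a(y)+\beta g(x,y)$ and a smaller \emph{rank} $r_x(y)=nQ(s_x(y))$. The set $B(x,r)=\{y\neq x:r_x(y)\le r\}$ is a ball around $x$. For typical $x$ it contains about $r$ data points.

Call a finite subset of the cube \emph{regular} if $|a(x)|\le u+1$ for all its members and $|g(x,y)|\le2u$ for all distinct members. The following lemma is where we use the assumption on $d$.

\begin{lemma}\label{lem:gauss}
Fix $k\ge0$ and $D\ge1$. Let $\{z_1,\dots,z_k\}$ be regular, let $y\sim\mu$, and put $V=(a(y),g(z_1,y),\dots,g(z_k,y))$. Let $\Gamma$ be a standard Gaussian vector in $\mathbb{R}^{k+1}$. Uniformly over the $z_i$ and over Borel sets $E$,
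\[
(1-o(1))\Pr[\Gamma\in E^-]-n^{-D}\le\Pr[V\in E]\le(1+o(1))\Pr[\Gamma\in E^+]+n^{-D},
\]
where $E^+$ and $E^-$ are $E$ enlarged and shrunk by $u^{-2}$ in the maximum norm.
\end{lemma}

Moving a threshold of size $O(u)$ by $O(u^{-2})$ changes a Gaussian tail by a factor $1+o(1)$. We may therefore compute the tail probabilities below as if $V$ were Gaussian.

\begin{definition}
The depth of $y$ is $\tau(y)=(\alpha u-a(y))/\beta$, and its weight is $w(y)=Q(\beta u+\alpha\tau(y))$. The weight of a set is the sum of the weights of its members. We call $y$ a hub if $|\tau(y)|\le\ln u$.
\end{definition}

The weight of a hub is approximately the probability that it lies in $B(q,1)$. Smaller depth means larger weight. The next lemma describes a near neighbor of a given point, and in turn the near neighbors of that neighbor.

\begin{lemma}\label{lem:new}
Let $Z$ be regular, $v\in Z$ and $1/L\le r\le L$. Let $Z_1,\dots,Z_J$ be a fixed number of disjoint subsets of $Z\setminus\{v\}$ with $w(Z_j)\to\nu_j<\infty$, whose non-hubs have total weight $o(1)$. Draw $y$ from $\mu$ conditioned on $B(v,r)$.

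(1) The rank ratio $r_v(y)/r$, the depth $\tau(y)$ and the sets $\{r_y(z):z\in Z_j\}$ converge jointly to independent limits. These are uniform on $[0,1]$, standard normal, and Poisson processes of rates $\nu_j$ on $[0,\infty)$, respectively.

(2) In probability, $r_y(v)\to0$ on the event $\tau(y)>\tau(v)$, and $r_y(v)\to\infty$ on its complement.
\end{lemma}

So a near neighbor is a hub of normally distributed depth, and it points back to $v$ when it is deeper than $v$.

Call $v\in S$ \emph{exceptional} if some point of $S\cap B(v,L)$ blocks another at $v$.

\begin{lemma}\label{lem:good}
Fix $m$. There is a sequence $\varepsilon_n\to0$ such that w.h.p.\ $S\cup\{q\}$ is regular, and $S$ and all sets $S\setminus\{x_j\}$ are \emph{good}. Here a dataset is good if it is regular and:

(1) for every interval $I$, its points with depth in $I$ have weight within $\varepsilon_n$ of $\Pr[\xi\in I]$;

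(2) for every node $v$, the ball $B(v,L)$ contains between $m$ and $2L$ of its points, and $\mu(R(v))\le L/n$ in $G_m$;

(3) at most $n^{2/3}$ of its nodes are exceptional.
\end{lemma}

In a good dataset, a non-exceptional node $v$ points to its $m$ nearest neighbors, and $R(v)\subseteq B(v,L)$.

\section{Behaviors of Degree-Bounded MRNG}\label{sec:bounded}

For $m\ge2$, define $c_m$, $A_m$ and $t_m$ by
\[
c_m=\ln\frac m{m-1},\qquad A_m=1-c_m=\Phi(t_m).
\]

\subsection{The reachable part of the graph}

\begin{theorem}\label{thm:reach}
Let $d/\ln^3n\to\infty$, and fix $m\ge2$ and $\eta>0$. W.h.p.\ the number of nodes reachable from $x_1$ in $G_m$ lies between $K(t_m-\eta)$ and $K(t_m+\eta)$.
\end{theorem}

Here is the idea. After about $K(t)$ expansions, the search has seen almost all of the weight at depth below $t$ and almost none of the rest. An edge thus leads to a new node with probability $Q(t)$. In addition, a node deeper than its parent spends one edge on pointing back. The exploration behaves like a branching process whose types are depths. Its growth rate is $Q(t)/c_m$, so it dies when $t$ passes $t_m$.

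\subsection{Search accuracy and the phase transition}

\begin{theorem}\label{thm:main}
Let $d/\ln^3n\to\infty$, and fix $m\ge2$ and $t\in\mathbb{R}$. The accuracy of best-first search on $G_m$ with budget $K(t)$ converges to
\[
\min\{\Phi(t),A_m\}.
\]
With unlimited budget, it converges to $A_m$.
\end{theorem}

Solving $A_m>A$ for $m$ gives the phase transition.

\begin{corollary}\label{cor:phase}
Under the same assumptions, fix $A\in(0,1)$ and put $m^*=1/(1-e^{A-1})$. If $m<m^*$, then for large $n$ no budget gives accuracy $A$. If $m>m^*$, the least budget that gives accuracy $A$ is $K(\Phi^{-1}(A)+o(1))$.
\end{corollary}

Accuracy $0.9$ thus needs $m\ge11$, and accuracy $0.95$ needs $m\ge21$. The thresholds reported in~\cite{zz} are $10$ and $16$. Those experiments have $n=5000$ and $d\le100$, which is far from our limit, so the comparison is only qualitative.

The transition is governed by reachability, as Zhu and Zhang suspected, but the relevant quantity is the \emph{weight} of the reachable set. Its size is $o(n)$ for every fixed $m$.

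The proof holds for any rule in line 3 of Algorithm~\ref{alg} that depends only on the query and the points and lists seen so far. In this regime, then, steering toward the query does not affect the limit. The search succeeds because the edges sample the points that are likely to be answers.

\subsection{Optimality}

A scan of $S$ in order of distance from the center of the cube also attains accuracy $\Phi(t)$ with $K(t)$ checks, by~\eqref{eq:K} and the normality of $\tau(p)$ proved below. The graph attains it without being told about centrality. In sufficiently high dimension, adaptivity and preprocessing cannot do better.

\begin{theorem}\label{thm:opt}
Let $d\ge n^4$ and fix $t$. Consider any randomized algorithm that knows $S$ and learns about $q$ only by adaptively requesting at most $K(t)$ values $\langle q,x\rangle$ with $x\in S$. Its accuracy is at most $\Phi(t)+o(1)$.
\end{theorem}

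These inner products determine all comparisons between distances of checked points. The theorem therefore covers greedy, beam and best-first search on every graph with node set $S$.

\section{Behaviors of the Exact MRNG}\label{sec:exact}

\subsection{Degree distribution}

\begin{theorem}\label{thm:deg}
Let $d/\ln^3n\to\infty$, and put $\ell(x)=(\sqrt6\,x+\sqrt{55-5x^2})/11$. W.h.p., uniformly over $v\in S$, the degree of $v$ in $G_\infty$ is $n^{\ell(a(v)/u)^2+o(1)}$. The minimum, median, mean and maximum degrees have the exponents
\[
\frac{56-20\sqrt3}{121}\approx0.177,\qquad\frac5{11}\approx0.455,\qquad\sqrt{30}-5\approx0.477,\qquad\frac{56+20\sqrt3}{121}\approx0.749 .
\]
\end{theorem}

\subsection{The cost of monotonicity}

Whether $z$ is closer to $y$ than $v$ is does not depend on the centrality of $y$; see~\eqref{eq:block}. Once pruning sets in, a point survives only by being well aligned with $v$, and most such points are not hubs. The edges that make the graph monotonic therefore spend the budget on unlikely answers.

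\begin{theorem}\label{thm:slow}
Let $d/\ln^3n\to\infty$. The accuracy of best-first search on $G_\infty$ with budget $n^{0.9}$ tends to zero.
\end{theorem}

We have not optimized the exponent $0.9$.

\section{Conclusion}

For uniform data and queries in a cube with $d/\ln^3n\to\infty$, we found the limiting accuracy of best-first search for every fixed degree bound $m\ge2$. The budget determines a normal curve centered at $n^{5/6}$, and the degree bound determines the height at which this curve is cut off. Removing the bound makes the search polynomially slower. The range $\ln n\ll d=O(\ln^3n)$ remains open, as do the exact search exponent of $G_\infty$ and the behavior of data that combine hubs with low-dimensional structure.

\appendix
\section{Appendix}

\subsection{Elementary estimates}

From $Q(h)\sim e^{-h^2/2}/(h\sqrt{2\pi})$ we get, uniformly for bounded $t$,
\begin{equation}\label{eq:K}
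Q(\beta u+\alpha t)=u^{O(1)}/K(t),\qquad nQ(\alpha u-\beta t)=u^{O(1)}K(t).
\end{equation}
By Lemma~\ref{lem:gauss}, the second quantity is asymptotic to the expected number of data points of depth at most $t$.

For $1/L\le r\le L$, the solution of $nQ(u_r)=r$ is $u_r=u-(\ln r+o(1))/u$, and
\begin{equation}\label{eq:ball}
y\in B(x,r)\iff g(x,y)\ge\beta u+\alpha\tau(y)+(u_r-u)/\beta .
\end{equation}
The Gaussian tail at this threshold is $(1+o(1))\,r\,w(y)$ if $y$ is a hub. It is $O(w(y))$ if $r$ is fixed and $|a(y)|\le u+1$. It is at most $u^{O(1)}/K(t)$ if $\tau(y)\ge t$.

By~\eqref{eq:dist},
\begin{equation}\label{eq:block}
\delta(z,y)<\delta(v,y)\iff g(z,y)>g(v,y)-\tfrac\alpha\beta\big(a(z)-a(v)\big).
\end{equation}
Since $\beta-2\alpha/\beta>0.018$, it follows that whenever $|a(v)|,|a(z)|\le u+1$,
\begin{equation}\label{eq:safe}
g(v,y)\ge(\beta-o(1))u\ \text{ and }\ g(z,y)<u/100\quad\Longrightarrow\quad z\text{ does not block }y\text{ at }v.
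\end{equation}
The first hypothesis holds for every hub $y\in B(v,L)$.

\subsection{Proof of Lemma~\ref{lem:gauss}}

The vector $V$ is a sum of $d$ independent centered vectors of norm $O(d^{-1/2})$. By regularity, its covariance is $I+O(u/\sqrt d)$. Fix $C$, let $\|\theta\|\le Cu$, and let $P_\theta$ be the law tilted by $e^{\langle\theta,V\rangle}$. Recall that $u^3/\sqrt d\to0$. Taylor expansion in each coordinate of $y$ gives
\[
\ln\E e^{\langle\theta,V\rangle}=\|\theta\|^2/2+O(u^3/\sqrt d).
\]
It also shows that under $P_\theta$ the vector $V$ has mean $\theta+O(u^2/\sqrt d)$ and covariance $I+O(u/\sqrt d)$. The summands remain independent and bounded. So the characteristic function of $V-\theta$ under $P_\theta$ tends to $e^{-\|\omega\|^2/2}$, and its modulus is at most $e^{-\|\omega\|^2/4}$ for $\|\omega\|\le c\sqrt d$, where $c>0$ is a constant.

Put $h=u^{-2}$, so that $1/h=o(\sqrt d)$. If $F$ is integrable and has compactly supported Fourier transform, Fourier inversion and dominated convergence give
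\[
h^{-k-1}\,\E_\theta F\big((V-\theta)/h\big)\to(2\pi)^{-(k+1)/2}\textstyle\int F .
\]
The indicator of a unit cube lies between two such functions with integrals arbitrarily close to $1$. Hence the cube $U$ of side $h$ centered at $\theta$ has $P_\theta[V\in U]\sim(h/\sqrt{2\pi})^{k+1}$. Since $hu\to0$, undoing the tilt gives
\[
\Pr[V\in U]=e^{-\|\theta\|^2/2+o(1)}P_\theta[V\in U]\sim\Pr[\Gamma\in U],
\]
uniformly in $\theta$ and the $z_i$. Now sum over a tiling by such cubes. For large $C$, Hoeffding's inequality bounds the mass of the remaining cubes by $n^{-D}$, and the Gaussian mass obeys the same bound. \qed

\subsection{Proof of Lemma~\ref{lem:new}}

In the Gaussian model, $s=\alpha a(y)+\beta g(v,y)$ and $s'=\alpha g(v,y)-\beta a(y)$ are independent standard normals, and $\tau(y)=s'+\alpha(u-s)/\beta$. Given $s\ge u_r$, the variable $nQ(s)/r$ is uniform and $s-u\to0$ in probability. By Lemma~\ref{lem:gauss}, this gives the limit of $(r_v(y)/r,\tau(y))$.

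Let $z_1,\dots,z_k$ be distinct hubs in $\bigcup_jZ_j$, and let $I_1,\dots,I_k\subset[0,\infty)$ be fixed bounded intervals. The event $r_y(z_i)\in I_i$ constrains only $g(z_i,y)$. By Lemma~\ref{lem:gauss} and~\eqref{eq:ball}, these events have joint probability $(1+o(1))\prod_i|I_i|w(z_i)$. This remains true after conditioning $r_v(y)/r$ and $\tau(y)$ on fixed intervals. Each hub has weight $n^{-5/6+o(1)}$, so summing over tuples gives the factorial moments of independent Poisson processes. The expected number of non-hubs with bounded rank is $o(1)$. This proves (1).

For (2), note that $s_y(v)=s_v(y)+\alpha\beta(\tau(y)-\tau(v))$. We have $s_v(y)=u+o(1)$ in probability, and $|\tau(y)-\tau(v)|\ge\eta$ with probability at least $1-\eta-o(1)$. Finally, $nQ(u+h)$ tends to $0$ for fixed $h>0$ and to $\infty$ for fixed $h<0$. \qed

\subsection{Proof of Lemma~\ref{lem:good}}

Regularity follows from Lemma~\ref{lem:gauss} and a union bound, since $nQ(u+1)\to0$ and $n^2Q(2u)\to0$.

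(1) In the Gaussian model, the expected weight at depths in $I$ is $n\Pr[s\ge u,\tau\in I]$, which tends to $\Pr[\xi\in I]$. The same holds under $\mu$, because $w$ varies by a factor $1+o(1)$ on each of the small cubes used in proving Lemma~\ref{lem:gauss}. In particular, the non-hubs have expected weight $o(1)$. The weight of the hubs with depth in $I$ has variance at most $n^{-5/6+o(1)}$. Monotonicity makes the convergence uniform in $I$. Deleting a point of a regular set changes weights by $o(1)$.

(2) The counts follow from Chernoff's bound, since $n\mu(B(v,L))\sim L$. The region $R(v)$ is determined by at most $m+1$ data points and contains no other. So the probability that some region has measure above $L/n$ is $O(n^{m+1}e^{-L/2})$. Both failure probabilities are small enough for a union bound over the deleted point.

(3) An exceptional node $v$ has $y,z\in S\cap B(v,L)$ with $\delta(z,y)<\delta(v,y)$. Then
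\[
11s_v(y)+7s_v(z)+4\big(s_y(z)-s_y(v)\big)\ge(18-o(1))u .
\]
The left side equals
\[
\alpha\big(11a(y)+11a(z)-4a(v)\big)+\beta\big(7g(v,y)+7g(v,z)+4g(y,z)\big).
\]
For six independent standard normals, this has variance $258\alpha^2+114\beta^2=138$. Apply Lemma~\ref{lem:gauss} to $v$, $y$ and $z$ in turn, with the six variables confined to unit intervals. The expected number of such regular triples is at most $n^{3-18^2/138+o(1)}=n^{15/23+o(1)}=o(n^{2/3})$. Markov's inequality gives (3) for $S$, and deleting a point creates no exceptional node. \qed

\subsection{Proof of Theorem~\ref{thm:reach}}

Fix $t\ne t_m$. Put $c=Q(t)$, $\lambda=c/c_m$ and $H=\{z\in S:\tau(z)\le t\}$. Define
\[
f(x)=\exp\big(-Q(\max\{x,t\})/\lambda\big),\qquad
\varphi(x,x')=\one[x'>t]\,\big(m-\one[x'>x]\big)f(x').
\]
Then $1/2\le f\le1$. With $U=Q(\max\{x,t\})$, the identity $m(1-e^{-c_m})=1$ gives
\begin{equation}\label{eq:eig}
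\E\varphi(x,\xi)=m\int_0^ce^{-h/\lambda}\,dh-\int_0^Ue^{-h/\lambda}\,dh=\lambda f(x)\qquad\text{for every }x.
\end{equation}

\paragraph{Upper bound.}
Let $t>t_m$, so that $\lambda<1$. Run the search with budget $T=K(t)e^{\sqrt u}$. We show that the expected number of checked nodes is $o(T)$. Then w.h.p.\ the search runs out of nodes, so fewer than $T$ are reachable.

For a checked node $y\ne x_1$, put
\[
F_1(y)=\varphi\big(\tau(\pi(y)),\tau(y)\big),\qquad F_2(y)=\one[\tau(y)>t]\sum_{y'}\varphi\big(\tau(y),\tau(y')\big).
\]
Here $y'$ ranges over the $m$ nearest neighbors of $y$ in $S$, with $\pi(y)$ omitted if it is among them. Let $\Psi_i=\sum_yF_i(y)$. Grouping the terms of $\Psi_1$ by parent gives, for good $S$,
\[
\Psi_1\le\Psi_2+m^2(1+|H|+n^{2/3}).
\]
Both sums are always $O(T)$, and $\E|H|=o(T)$ by~\eqref{eq:K}. Hence
\begin{equation}\label{eq:12}
\E\Psi_1\le\E\Psi_2+o(T).
\end{equation}

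By symmetry, $\E\Psi_i=(n-1)\E[F_i(x_n);\,x_n\text{ is checked}]$. Datasets $S'=S\setminus\{x_n\}$ that are not good contribute $o(T)$. Indeed, at most $T+m$ nodes are checked, and w.h.p.\ all the sets $S\setminus\{x_j\}$ are good.

Condition on $q$ and a good $S'$, and run the search on $S'$. Let $r(v)$ be the rank of the $m$th nearest neighbor of $v$. Let $\mathcal V$ consist of the expanded nodes that are non-exceptional and have $r(v)\ge1/L$. The regions of the other expanded nodes have total measure at most $n^{2/3}L/n+2T/(Ln)=o(T/n)$.

For $v\in\mathcal V$, draw $y$ from $\mu$ conditioned on $B_v=B(v,r(v))\supseteq R(v)$. Each of the following has probability $1-o(1)$, uniformly in $v$.
\begin{itemize}
\item The point $y$ is a hub and $g(z,y)<u/100$ for all $z\in N(v)$. By~\eqref{eq:safe}, $y\in R(v)$.
\item Either $\tau(y)\le t$, or $y$ lies in no ball $B(v',L)$ of another expanded node. Indeed, depths in $(t,t+u^{-1/4})$ have probability $o(1)$. Larger depths contribute at most $Tu^{O(1)}/K(t+u^{-1/4})=o(1)$, by~\eqref{eq:ball} and Lemma~\ref{lem:gauss}.
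\end{itemize}
Write $\E_v$ for expectation over this $y$, with $v$ taken as its parent. By Observation~\ref{obs}, every bounded $F$ that vanishes at depths at most $t$ satisfies
\begin{equation}\label{eq:loo}
(n-1)\E[F(x_n);\,x_n\text{ is checked}\mid S',q]=(n-1)\sum_{v\in\mathcal V}\mu(B_v)\big(\E_vF+o(1)\big)+o(T).
\end{equation}
Taking $F=\one[\tau>t]$, for which $\E_vF\to c$, shows that $n\sum_v\mu(B_v)$ has expectation $O(T)$ over good $S'$. So all errors in~\eqref{eq:loo} have expectation $o(T)$.

Now apply Lemma~\ref{lem:new} to $S'$, partitioned by depth, and use Lemma~\ref{lem:good}(1). In the limit, $v$ is among the $m$ nearest neighbors of $y$ exactly when $\tau(y)>\tau(v)$. The remaining neighbors have independent standard normal depths, independent of $\tau(y)$. By~\eqref{eq:eig}, $\E_vF_2=\lambda\E_vF_1+o(1)$. Hence $\E\Psi_2=\lambda\E\Psi_1+o(T)$, and~\eqref{eq:12} gives $\E\Psi_1=o(T)$. At most $1+|H|+2\Psi_1$ nodes are checked, which proves the upper bound.

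\paragraph{Lower bound.}
Let $t<t_m$, so that $\lambda>1$, and put $T=K(t)e^{-\sqrt u}$. Fix $\varepsilon\in(0,1)$ and put $\theta=\min\{1-e^{-c\varepsilon},(\lambda-1)/8\}$. We choose a large constant $j$, and then a large constant $r$. We show that at least $T$ nodes are reachable with probability $1-O(\varepsilon)-o(1)$.

We reveal $S$ gradually, starting from $x_1$. To \emph{process} a known point $v$ is to reveal $S\cap B(v,r)$. At one moment we also reveal $H$. Given the history, the unknown points are independent samples from $\mu$ outside the revealed region. We abort if the known set is not regular, if a processed ball holds more than $2L$ points, if $|H|>n^{0.9}$, or if $H$ violates Lemma~\ref{lem:good}(1) on a subinterval of $(-\infty,t]$. The probability of ever aborting is $o(1)$.

During the first $O(T)$ steps, $o(n)$ points are known and the revealed region has measure $o(1)$. So the new points of a step are within $o(1)$ in total variation of a Poisson process of intensity $n\mu$ on the unrevealed part of $B(v,r)$. We check below that this part is at least a $c-o(1)$ fraction of the ball. It follows that with probability $1-o(1)$, every new point is a hub and has $g<u/100$ with the other new points and with the $m$ known points nearest to $v$. By~\eqref{eq:safe}, every new point among the $m$ nearest neighbors of $v$ then belongs to $N(v)$.

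\emph{First stage.} Process $v_0=x_1,v_1,\dots,v_j$, where $v_{i+1}$ is the new point nearest to $v_i$. The overlaps of these boundedly many balls have relative measure $o(1)$. For large $r$, with probability $1-\varepsilon-o(1)$ every step reveals at least two points.

W.h.p.\ each new point has $g<u/100$ with every other point of this stage, apart from the point that revealed it and the points it reveals. Two such points do not lie in each other's balls. Thus $B(v_i,r)$ contains no previously known point except possibly $v_{i-1}$. Since $m\ge2$, we get $v_{i+1}\in N(v_i)$.

If $\tau(v_i)<\tau(v_{i-1})$, then w.h.p.\ $v_{i-1}\notin B(v_i,r)$ by Lemma~\ref{lem:new}(2). In that case the second nearest new point is also in $N(v_i)$, and we call it a \emph{spare}. The depths of $v_1,\dots,v_j$ are asymptotically independent normals. For large $j$, there are therefore at least $j/8$ spares with probability $1-O(\varepsilon)$.

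Now reveal $H$. For each spare $y$, the expected number of points this adds to $B(y,\varepsilon)$ is at most $2\varepsilon$. So with probability $1-O(\varepsilon)$, at least $j/16$ spares $y$ have at most one known point in $B(y,\varepsilon)$. Declare these spares \emph{active}.

\emph{Second stage.} For a known point $y$, merge the ranks $r_y(z)$ of the other known points with an independent Poisson process of rate $c$ on $[0,r]$. Let $\sigma(y)$ be the expected number of Poisson points among the $m$ smallest values. The active spares have $\sigma\ge1-e^{-c\varepsilon}\ge\theta$.

A step removes one node $v$ from the active set and processes it. It deactivates every other active node $v'$ whose ball $B(v',r)$ receives a new point, so that $\sigma$ is unchanged on the survivors. It activates every new point that is among the $m$ nearest neighbors of $v$, belongs to $N(v)$, and has $\sigma\ge\theta$. All active nodes are reachable and unprocessed. We track
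\[
\Psi=\sum_{y\text{ active}}\sigma(y)f(\tau(y)).
\]

Consider one of the first $\lceil T\rceil$ steps. There are $O(TL)$ known points outside $H$, and $Tu^{O(1)}/K(t)=o(1)$. Together with~\eqref{eq:ball} and Lemma~\ref{lem:gauss}, this has three consequences.
\begin{enumerate}
\item Up to relative measure $o(1)$, the unrevealed part of $B(v,r)$ is its part of depth above $t$. By Lemma~\ref{lem:new}, the new ranks asymptotically form a Poisson process of rate $c$. The expected number of new points among the $m$ nearest neighbors of $v$ is therefore $\sigma(v)+o(1)$.
\item The number of other active balls containing a given new point has first and second moments $o(1)$, by summing over single balls and pairs of balls. The same then holds for the number of deactivated nodes.
\item The known points outside $H$ have weight $o(1)$, while $w(H\setminus\{v\})\to1-c$. By Lemma~\ref{lem:new}, the known points other than $v$ appear around a new point $y$ as a Poisson process of rate $1-c$. W.h.p.\ no other new point lies in $B(y,r)$.
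\end{enumerate}

Merging processes of rates $1-c$ and $c$ gives a unit-rate process whose points are independently of the second kind with probability $c$. Put $\varepsilon'=\Pr[\mathrm{Poisson}(r)<m]$. By consequence 3 and Lemma~\ref{lem:new}(2), the limiting mean of $\sigma(y)$ given $\tau(y)$ and $r_v(y)$ is at least
\[
(1-\varepsilon')\,c\,\big(m-\one[\tau(y)>\tau(v)]\big).
\]
The depth of a new point is normal conditioned on exceeding $t$, an event of probability $c$. By~\eqref{eq:eig}, the limiting mean of $\sigma(y)f(\tau(y))$ given $r_v(y)$ is at least $(1-\varepsilon')\lambda f(\tau(v))$. Requiring $\sigma\ge\theta$ loses at most $\theta$ per point. For large $r$, the conditional expected change of $\Psi$ is therefore at least
\[
\sigma(v)\Big[\big((1-\varepsilon')\lambda-1\big)f(\tau(v))-\theta\Big]-o(1)\ \ge\ \kappa:=\theta(\lambda-1)/9 .
\]
By consequence 2, the conditional second moment of the change is at most a constant $C$ depending only on $m$.

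Initially $\Psi\ge\Psi_0:=\theta j/32$. Apply Kolmogorov's inequality to the martingale part of $\Psi$ on dyadic time intervals. The probability that $\Psi$ reaches zero before we abort or finish $\lceil T\rceil$ steps is at most
\[
\sum_{i\ge0}\frac{C2^{i+1}}{(\Psi_0+\kappa2^i)^2}=O\Big(\frac C{\kappa\Psi_0}\Big).
\]
This is below $\varepsilon$ for large $j$, independently of $r$. Each step processes a different reachable node, which proves the lower bound. Taking $t=t_m\pm\eta/2$ gives the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $S'=S\setminus\{x_n\}$, let $\rho=\min_{z\in S'}r_q(z)$, and put $B_*=B(q,\rho)$. Then $p=x_n$ exactly when $x_n\in B_*$. Let $W$ be the union of the insertion regions of the nodes expanded on $S'$. By symmetry and Observation~\ref{obs},
\begin{equation}\label{eq:plant}
\Pr[\text{success}]=\E\big[(n-1)\mu(B_*)\cdot\mu(W\mid B_*)\big]+O(1/n).
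\end{equation}
Here $\mu(B_*)$ is the minimum of $n-1$ independent uniform variables. So $(n-1)\mu(B_*)$ has mean tending to $1$ and bounded second moment, and it suffices to estimate $\mu(W\mid B_*)$ on an event of high probability. We may thus assume that $S'\cup\{q\}$ is regular and $1/L\le\rho\le L$. The same formula with $\{y:\tau(y)\le h\}$ in place of $W$ shows that $\tau(p)$ is asymptotically standard normal.

Put $t_*=\min\{t,t_m\}$, or $t_*=t_m$ for unlimited budget, and fix $\eta>0$. By Theorem~\ref{thm:reach}, w.h.p.\ the number $M$ of nodes checked on $S'$ satisfies
\[
K(t_*-\eta/8)\le M\le K(t_*+\eta/8).
\]

\paragraph{Upper bound.}
Suppose $S$ is good, and let $X$ be the set of out-neighbors of its exceptional nodes. This set does not depend on $q$, and $|X|\le mn^{2/3}$. For fixed $h$, the probability that $B(q,L)$ contains a member of $X$ of depth at least $h$ is at most $|X|u^{O(1)}/K(h)=o(1)$. Letting $h\to-\infty$ gives $\Pr[p\in X]\to0$.

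Up to probability $o(1)$, a successful search therefore has $p\in B(\pi(p),L)$. So for the upper bound we may replace $W$ in~\eqref{eq:plant} by the union of the balls $B(v,L)$ of the expanded nodes. Under $\mu(\cdot\mid B_*)$, depths below $t_*+\eta$ have probability $\Phi(t_*+\eta)+o(1)$. By~\eqref{eq:ball} and Lemma~\ref{lem:gauss}, the remaining part of the union has probability at most $Mu^{O(1)}/K(t_*+\eta)=o(1)$.

\paragraph{Lower bound.}
Call a checked node \emph{early} if its score from its parent is at least $u'=u+\alpha\beta\eta/2$. Apply Observation~\ref{obs} to $S'$, leaving out one more point. Consider the first $K(t_*+\eta/8)$ expansions, and parents with $|a|\le u+1$. The expected number of early nodes they produce is at most
\[
K(t_*+\eta/8)\cdot2nQ(u')=O\big(K(t_*-3\eta/8)\big).
\]
So w.h.p.\ only $o(M)$ checked nodes are early. There is then a set $\mathcal V$ of at least $M/(2m)$ expanded nodes, each having an out-neighbor of score below $u'$.

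Put $h=\beta u+\alpha(t_*-\eta/2)$. For $y\sim\mu(\cdot\mid B_*)$, let $Y$ count the nodes $v\in\mathcal V$ with
\[
g(v,y)\ge h\qquad\text{and}\qquad g(z,y)<u/100\ \text{ for all }z\in N(v).
\]
Lemma~\ref{lem:gauss} gives $\E Y\sim|\mathcal V|Q(h)$, which tends to infinity by~\eqref{eq:K}. It also gives $\E Y(Y-1)\le(1+o(1))(|\mathcal V|Q(h))^2$. Hence $Y>0$ with probability $1-o(1)$.

Suppose that $v$ is counted by $Y$ and that $\tau(y)\le t_*-\eta$. Then $s_v(y)\ge u'$, so fewer than $m$ members of $N(v)$ are closer to $v$ than $y$ is. None of them blocks $y$, by~\eqref{eq:safe}. So $y\in R(v)$, and $\mu(W\mid B_*)\ge\Phi(t_*-\eta)-o(1)$.

Letting $\eta\to0$, the accuracy tends to $\Phi(t_*)$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

We use Theorem 3 of~\cite{bg}. Let $y\in\mathbb{R}^d$ have i.i.d.\ entries from a law $\nu$ with mean $0$, variance $1$ and spectral gap $c\in(0,1]$. Let $A$ be an $n\times d$ matrix with $AA^\top=I$. Let $\varepsilon$ and $\zeta$ be the largest absolute values of the diagonal and off-diagonal entries of $A^\top A$. Then the relative entropy of $Ay$ with respect to the standard Gaussian is at most $2n(\varepsilon+\zeta^2d)/c$ times that of $\nu$. The uniform law on $[-\sqrt3,\sqrt3]$ has spectral gap $\pi^2/12$ and finite relative entropy.

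Condition on a regular $S$, with data matrix $X$, and put $\Sigma=XX^\top/d$. Then $\|\Sigma-I\|_F=O(nu/\sqrt d)=o(1)$. For $A=\Sigma^{-1/2}X/\sqrt d$, all entries of $A^\top A$ are $O(n/d)$. So the relative entropy of $Aq$ is $O(n^3/d)=o(1)$. By Pinsker's inequality and the bound on $\Sigma-I$, the vector $(g(q,x_i))_i=\Sigma^{1/2}Aq$ is within $o(1)$ in total variation of a standard Gaussian vector.

Both $p$ and the answers to all requests are determined by this vector, so we may take it to be Gaussian. Count the output as one more request. Each new request then sees a fresh normal variable. The expected number of requested points in $B(q,L)$ of depth at least $t+\eta$ is at most $(K(t)+1)u^{O(1)}/K(t+\eta)=o(1)$. But $p$ lies in $B(q,L)$ and has such a depth with probability $1-\Phi(t+\eta)-o(1)$. Let $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:deg}}

From now on $m=\infty$. We first prove two lemmas.

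\begin{lemma}\label{lem:cover}
Fix $\varepsilon>0$ and let $n$ be large. If $h\in[0,1]$ and $Z$ is regular with $|Z|\ge n^{(h+\varepsilon)^2}$, then
\[
\mu\{y:g(y,z)\le hu\text{ for all }z\in Z\}\le n^{-3}.
\]
Moreover, w.h.p., for all real $h$, any disjoint $Y,Z\subseteq S$ with $g(y,z)\le hu$ on $Y\times Z$ satisfy $\min\{|Y|,|Z|\}\le n^{h_+^2+o(1)}$.
\end{lemma}
\begin{proof}
Split $Z$ into $k$ nearly equal groups $Z_i$, and put $F(y)=\frac1k\sum_i\max_{z\in Z_i}g(y,z)$. By Lemma~\ref{lem:gauss} and the second moment method, each maximum exceeds $(h+\varepsilon/2)u$ with probability $1-o(1)$. So the median of $F$ is at least $(h+\varepsilon/2)u$.

The function $F$ is convex. By regularity, a sum of $k$ distinct points of $Z$ has norm at most $2\sqrt{kd}$, so $F$ is $2/\sqrt k$-Lipschitz. Talagrand's inequality~\cite{tal} says that a convex $1$-Lipschitz function deviates from its $\mu$-median by $s$ with probability at most $4e^{-s^2/48}$. A large constant $k$ gives the first claim.

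For the second, let $M=\lceil n^{(h+\varepsilon)^2}\rceil$. The expected number of such pairs with $|Y|=|Z|=M$ and $Z$ regular is at most $n^{2M}n^{-3M}=o(1)$. Apply this to a finite grid of values $h$, and let $\varepsilon\to0$ slowly.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $A_v$ be a set depending only on $v$, with $\mu(A_v)\ge n^{-0.99}$ whenever $|a(v)|\le u+1$. W.h.p., every $v\in S$ satisfies $n\mu(R(v)\cap A_v)\le4(|N(v)\cap A_v|+3)\ln n$.
\end{lemma}
\begin{proof}
Condition on $v$, on the indices of the other points in $A_v$, and on the points outside $A_v$. By Chernoff's bound, we may assume that $A_v$ holds $n'\ge n\mu(A_v)/2$ points. The claim is immediate if $k=|N(v)\cap A_v|\ge n'/2$.

Otherwise, by Observation~\ref{obs}, these $k$ points determine $R(v)$, and the other $n'-k$ points avoid it. For a given choice of $k$ indices whose region violates the claim, this has probability at most $\exp(-n\mu(R(v)\cap A_v)/4)\le n^{-k-3}$. Sum over the indices, $k$ and $v$.
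\end{proof}

For a node $v$, let $x$ be $a(v)/u$ clipped to $[-1,1]$, and put $\ell=\ell(x)$ and $\gamma=\sqrt{1-\ell^2}$. Direct calculation gives
\[
\ell=\beta\gamma+\alpha x,\qquad0.42\le\ell\le0.866,\qquad0.5\le\gamma\le0.91 .
\]
Partition $N(v)$ into $O(u^2)$ cells according to the unit square containing $(a(y),g(v,y))$. For a nonempty cell $Y$ with corner $(\hat au,\hat gu)$, write $|Y|=n^{k^2}$ with $k\ge0$, and put $\Delta=\frac\alpha\beta(\hat a-x)$. W.h.p., uniformly over all nodes and cells,
\begin{equation}\label{eq:cell}
k^2\le(1-\hat a^2-\hat g^2)_++o(1),\qquad k\le(\hat g-\Delta)_++o(1).
\end{equation}
The first bound counts all data points in the square, using Lemma~\ref{lem:gauss} and Chernoff's bound. For the second, no member of $Y$ blocks another, so~\eqref{eq:block} gives $g\le(\hat g-\Delta)u+O(1)$ on all pairs in $Y$. Apply Lemma~\ref{lem:cover} to two halves of $Y$.

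\paragraph{Step 1: every cell has $k+\Delta\le\gamma+o(1)$.}
Otherwise, pass to a subsequence on which all parameters converge and $k+\Delta>\gamma$. If $k>0$, then~\eqref{eq:cell} gives $\hat g\ge k+\Delta>\gamma$, and
\[
\ell<\beta(k+\Delta)+\alpha x=\beta k+\alpha\hat a\le\sqrt{k^2+\hat a^2}\le\sqrt{1-\hat g^2}<\ell .
\]
If $k=0$, then $\gamma<\Delta\le2\alpha/\beta<\beta$, and $\ell<\beta\Delta+\alpha x=\alpha\hat a\le\alpha<\sqrt{1-\gamma^2}=\ell$. Both cases are impossible.

\paragraph{Step 2: well-aligned points are rarely blocked.}
Fix a small $\varepsilon>0$. For $a_0\in\{0,\alpha\ell,0.32\}$, put
\[
A_v(a_0)=\{y:a(y)\ge a_0u,\ g(v,y)\ge(\gamma+\varepsilon)u\}.
\]
Draw $y$ from $\mu$ conditioned on this set. A point $z$ of a cell $Y$ blocks $y$ only if $g(z,y)\ge(\gamma+\varepsilon-\Delta)u-O(1)$. By Step 1, this threshold is at least $(k+\varepsilon-o(1))u$. So the cell blocks $y$ with probability at most $n^{k^2-(k+\varepsilon)^2+o(1)}\le n^{-\varepsilon^2+o(1)}$. Summing over cells and applying Lemma~\ref{lem:comp}, we get
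\begin{equation}\label{eq:kept}
\mu\big(R(v)\mid A_v(a_0)\big)=1-o(1),\qquad|N(v)\cap A_v(a_0)|\ge n^{\ell^2-a_0^2-O(\varepsilon)} .
\end{equation}
The case $a_0=0$ gives the lower bound on the degree.

\paragraph{Step 3: every cell has $k\le\ell+o(1)$.}
Otherwise, pass to a convergent subsequence with $k>\ell$. Then $\hat g<\gamma$ by~\eqref{eq:cell}. Note that $\gamma-\frac\alpha\beta(\alpha\ell-x)=\beta\ell$. If $\hat a\ge\alpha\ell$, Step 1 gives $k\le\beta\ell$, a contradiction.

If $\hat a<\alpha\ell$, all points of $Z=N(v)\cap A_v(\alpha\ell)$ are closer to $v$ than all points of $Y$. They block no point of $Y$, so~\eqref{eq:block} gives $g\le(\beta\ell-(\gamma-\hat g)+o(1))u$ on $Y\times Z$. But $Y$ and $Z$ both have size at least $n^{\beta^2\ell^2-O(\varepsilon)}$. For $\varepsilon$ small compared with $\gamma-\hat g$, this contradicts Lemma~\ref{lem:cover}. Hence the degree is $n^{\ell^2+o(1)}$.

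The minimum, median and maximum correspond to $x=-1,0,1$, since $\ell$ is increasing on $[-1,1]$. For $|x|<1$, there are $n^{1-x^2+o(1)}$ nodes with centrality within $1$ of $xu$. The exponent of the mean is therefore the maximum of
\[
\ell^2-x^2=(2\beta\ell\gamma-\beta^2)/\alpha^2 .
\]
It is attained at $\ell=\gamma=1/\sqrt2$ and equals $\sqrt{30}-5$. \qed

\subsection{Proof of Theorem~\ref{thm:slow}}

Formula~\eqref{eq:plant} also holds for $G_\infty$. We apply the preceding estimates to $S'$, with a sufficiently small fixed $\varepsilon$, and write $A_v=A_v(0)$.

\paragraph{The chance that one expansion finds the answer.}
Let $Z=N(v)\cap A_v(0.32)$. Let $y\in R(v)$ be a hub with $g(v,y)\le(\gamma-0.05)u$. Since $\alpha^2-0.05\beta<0.32\alpha$, all points of $Z$ are closer to $v$ than $y$ is. None blocks $y$, so by~\eqref{eq:block} every $z\in Z$ satisfies
\[
\frac{g(z,y)}u\le\frac{\ell-0.32\alpha}\beta-0.05+o(1)\le\sqrt{\ell^2-0.32^2}-0.004 .
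\]
The last inequality holds at $\ell=0.42$ and at $\ell=0.866$, and hence between them by concavity. By~\eqref{eq:kept} and Lemma~\ref{lem:cover}, these hubs $y$ have measure at most $n^{-3}$. The remaining hubs of $R(v)$ have $g(v,y)>(\gamma-0.05)u$. Since $\mu(A_v)=n^{-(\gamma+\varepsilon)^2+o(1)}$ and $\gamma\le0.91$, Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:ratio}
\mu\big(R(v)\cap\{\text{hubs}\}\mid B_*\big)\le2Ln^{-2}+n^{-(\gamma-0.05)^2+o(1)}\le n^{0.09}\mu(A_v).
\end{equation}

\paragraph{The total that the budget allows.}
By Theorem~\ref{thm:deg}, w.h.p.\ at most $2n^{0.9}$ nodes are checked. By Observation~\ref{obs}, the checked points and $q$ determine the whole run and the set $W$, and no unchecked point lies in $W$. A union bound over the possible checked sets shows that $\mu(W)\le n^{-0.1}L$, except with probability $o(1)+n^{2n^{0.9}+1}e^{-n^{0.9}L/2}=o(1)$.

We claim that $\sum_v\mu(A_v)\le n^{-0.095}$, where the sum is over expanded nodes. Suppose not. Each term is at most $n^{-1/4+o(1)}$, so some subfamily has total $s\in[n^{-0.095},2n^{-0.095}]$. By Lemma~\ref{lem:gauss}, $\mu(A_v\cap A_{v'})=O(\mu(A_v)\mu(A_{v'}))$ for $v\ne v'$. Bonferroni's inequality and~\eqref{eq:kept} then give $\mu(W)\ge(1-o(1))s-O(s^2)$, a contradiction.

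Non-hubs have probability $o(1)$ under $\mu(\cdot\mid B_*)$. Summing~\eqref{eq:ratio} over the expanded nodes therefore gives $\mu(W\mid B_*)\le n^{-0.005}+o(1)$. By~\eqref{eq:plant}, the accuracy tends to zero. \qed

\end{document}
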